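# No easy way out: lower bounds for the two-to-one assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the limits of approximation for the two-to-one assignment problem with decomposable costs that obey the triangle inequality. Goossens, Polyakovskiy, Spieksma and Woeginger obtained the ratio 4/3 by combining two heuristics, proved APX-hardness, and asked for a better lower bound. Assuming NP ⊄ BPP, we show that no polynomial time algorithm has a ratio below 40/37 ≈ 1.081. Under the same assumption, the additive error bounds of the two heuristics are each best possible: no polynomial time algorithm reduces either of them by a constant factor. The proofs rest on a hardness result for a labeling problem on graphs of bounded degree and large girth.

**Keywords** Assignment problem · Triangle inequality · Inapproximability · Label cover

## 1 Introduction

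An instance of Δ-DECOM consists of $2N$ red elements, $N$ green elements, and non-negative symmetric distances that satisfy the triangle inequality. A solution $Z$ partitions the elements into triples, each with two red elements and one green element. Write $a(Z)$ for the sum of the red-red distances within the triples, and $t(Z)$ for the sum of the red-green distances. The objective is to minimize $c(Z)=a(Z)+t(Z)$.

Goossens et al. (2012) introduced this problem and gave two heuristics for it. Heuristic TP solves a transportation problem between the two colors. Heuristic MA first matches the red elements and then assigns the pairs to the green elements. For every solution $Z$ of an instance $I$,

$$\mathrm{TP}(I)\le 2t(Z)=c(Z)+\bigl(t(Z)-a(Z)\bigr),\tag{1}$$

$$\mathrm{MA}(I)\le 2a(Z)+t(Z)=c(Z)+a(Z).\tag{2}$$

These are inequalities (4) and (9) of that paper, whose proofs use only the feasibility of $Z$. Since $c=(t-a)+2a$, one of the two error terms is at most $c(Z)/3$. The better of the two solutions is therefore a 4/3-approximation.

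Little seems to be known about lower bounds. Goossens et al. (2012) prove APX-hardness without stating a constant, and they close by asking for a stronger bound. We know of no explicit constant in the later literature. For the related problem with three colors, Crama and Spieksma (1992) give a 4/3-approximation, and Ćustić et al. (2015) prove NP-hardness in every fixed normed plane.

### 1.1 Our results

An *$(\alpha,\beta)$-algorithm* runs in polynomial time and returns a solution of cost at most $\alpha\,a(Z)+\beta\,t(Z)$ for every solution $Z$. It may be randomized, with success probability at least 2/3. Thus TP is a $(0,2)$-algorithm, MA is a $(2,1)$-algorithm, and an $r$-approximation algorithm is an $(r,r)$-algorithm. Unless NP ⊆ BPP, the following statements hold.

- Δ-DECOM cannot be approximated within any constant below 40/37 (Sect. 3).
- For $0<\delta\le1$ there is no $(2-\delta,\,1+\delta^2/13)$-algorithm. In particular, the error term in (2) cannot be multiplied by $1-\delta$ (Sect. 3).
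- For $0<\delta\le1$ there is no $(\delta,\,2-\delta)$-algorithm. Equivalently, the error term in (1) cannot be multiplied by $1-\delta$ (Sect. 4).

Table 1 compares these bounds (column −) with the guarantees of Goossens et al. (column +).

**Table 1** Bounds for Δ-DECOM; column − assumes NP ⊄ BPP

| Guarantee on the cost | + | − |
|---|---|---|
| $r\cdot c(Z)$ | $r=4/3$ | $r\ge 40/37$ |
| $c(Z)+r\cdot a(Z)$ | $r=1$ (MA) | $r\ge1$ |
| $c(Z)+r\cdot(t(Z)-a(Z))$ | $r=1$ (TP) | $r\ge1$ |

All three bounds come from a labeling problem in which either all constraints can be satisfied, or hardly more than a forest of them (Sect. 2). The closest earlier work concerns binary constraint satisfaction with large maximum degree $d$. Lee and Manurangsi (2024) prove hardness within $d/2-o(d)$ under the Unique Games Conjecture, and Minzer and Zheng (2024) remove that conjecture. Like them, we use random sparsification and a union bound, following Trevisan (2001). Our version must in addition handle small degrees, a prescribed local structure, and several labels per vertex.

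We also borrow the removal of poorly expanding sets, which is standard for hyperfinite graphs (see Elek 2007 for this notion), and the folding of graphs due to Stallings (1983). Andrews (2004) earlier combined two-prover games with random constructions having few short cycles to obtain lower bounds for network design.

## 2 A labeling problem on graphs of large girth

Our starting point is the following problem.

**Problem:** LABEL COVER

**Instance:** A bipartite graph with sides $U$ and $W$, in which vertices on the same side have equal degree; a finite alphabet $\Sigma$; a map $p_{uw}:\Sigma\to\Sigma$ for every edge $uw$.

**Goal:** Find $\lambda:U\cup W\to\Sigma$ that maximizes the fraction of edges with $p_{uw}(\lambda(u))=\lambda(w)$. The maximum is the *value* of the instance.

For every $\zeta>0$ there are an alphabet $\Sigma$ and a polynomial time reduction from 3SAT that maps satisfiable formulas to instances of value 1, and unsatisfiable formulas to instances of value at most $\zeta$ (Arora et al. 1998; Raz 1998; see Feige 1998 for the degree condition).

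A *lift* of a graph replaces the vertices by sets of equal size, and each edge by a perfect matching between the two corresponding sets. Lifting does not decrease the girth. Every finite multigraph has finite lifts of arbitrarily large girth, by the residual finiteness of free groups.

Let $F$ be a graph with $n$ vertices. A *label graph* over $F$ is a simple graph $\hat F$ on a set $V(F)\times\Lambda$ such that the projection $\pi$ onto $V(F)$ maps edges to edges. We consider two opposite situations.

- A *section* is a map $\sigma:V(F)\to\Lambda$ such that $(x,\sigma(x))$ and $(y,\sigma(y))$ are adjacent for every edge $xy$ of $F$.
- The label graph is *$(K,\varepsilon)$-brittle* if the following holds for every subgraph $\Gamma$ with at most $K$ vertices over each vertex of $F$: after the deletion of at most $\varepsilon n$ suitable edges, every component of $\Gamma$ projects onto a tree.

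### 2.1 The construction

Fix integers $m\ge3$ and $K\ge1$, and a real number $0<\varepsilon<1$. Put $\eta=\varepsilon/(2K)$ and $b=\lceil K^2/\eta\rceil$. By greedy coloring there is a number $T=T(m,b)$ such that the edges of every graph of maximum degree at most $m$ can be given *types* in $\{1,\dots,T\}$, with no type repeated on any path of at most $4b+2$ edges. Put $\gamma=\varepsilon/(2K^2m^{b+1}T)$, and choose $\zeta>0$ so small that

$$2e\,(K+1)(m+1)^{2K}\,(eK^2\zeta/\gamma)^{\gamma}\le \frac1{10T}.\tag{3}$$

This determines $\Sigma$. Finally choose an integer $g>\max\{Km^{2b+1},\,K^2\log_2|\Sigma|\}$, and note that $g>4b+4$. Let $F_1$ be any fixed graph of maximum degree at most $m$ and girth at least $g$, with types as above.

Consider an instance of LABEL COVER. Every ordered pair of edges $uw,u'w$, possibly equal, defines a *constraint* with first variable $u$, second variable $u'$, and maps $p_{uw},p_{u'w}$. Each $u\in U$ is the first variable of the same number $D$ of constraints, and also the second variable of $D$ constraints.

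Two labelings $\lambda,\lambda':U\to\Sigma$ satisfy such a constraint if $p_{uw}(\lambda(u))=p_{u'w}(\lambda'(u'))$. The fraction of constraints they satisfy is at most the value of the instance. To see this, extend $\lambda$ to $W$ by giving each $w$ the label $p_{u'w}(\lambda'(u'))$ for a random edge $u'w$.

We build a random lift $F$ of $F_1$ on the vertex set $V(F_1)\times U^T\times\{1,\dots,D\}$. Let $vv'$ be an edge of type $j$, with its ends ordered arbitrarily. Every choice of the $T-1$ coordinates of $U^T$ other than $j$ defines a *block*, which has one edge for each constraint. For a constraint with variables $u,u'$, this edge joins $(v,\mathbf u,k)$ to $(v',\mathbf u',k')$. Here $\mathbf u$ and $\mathbf u'$ have $j$-th coordinates $u$ and $u'$, and their other coordinates are those of the block.

Within a block, the $D$ constraints with a given first variable receive their indices $k$ by a uniformly random bijection. The indices $k'$ are chosen likewise for each second variable, and all these bijections are independent. The edges of $F$ inherit their types from $F_1$. Those of type $j$ form a matching $E_j$.

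Let $\Lambda=\Sigma^T$. For $xy\in E_j$, denote by $p_x,p_y$ the maps of its constraint at the two ends. In $\hat F$, we join $(x,\mathbf s)$ to $(y,\mathbf s')$ if

$$p_x(s_j)=p_y(s'_j)\qquad\text{and}\qquad s_i=s'_i\ \text{ for all } i\ne j .$$

If the instance has value 1, then applying an optimal labeling to each coordinate of $\mathbf u$ gives a section.

### 2.2 Instances of small value

Consider a family of vertex sets, with repetitions allowed, such that

- each set is connected in $F-E_j$ and has at least $g/K$ vertices,
- each set carries one symbol from $\Sigma$, and
- no vertex lies in more than $K$ sets.

Give every vertex the list of symbols of the sets that contain it. We call the result a *$j$-system*. It *satisfies* an edge $xy\in E_j$ if $p_x(s)=p_y(s')$ for some $s$ in the list of $x$ and some $s'$ in the list of $y$.

**Lemma 2.1** *If the value is at most $\zeta$, then with probability at least $9/10$ no $j$-system, for any $j$, satisfies more than $\gamma n$ edges.*

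*Proof* Fix $j$ and all edges outside $E_j$. This determines the collection of $j$-systems, which we count first. Choose a root in every set. There are at most $(K+1)^n$ ways to specify the number of roots at each vertex. A connected set of size $z$ is traced by a walk of at most $2z-2$ steps from its root. With a stop symbol after each walk, and with padding, all sets are described by a word of length $2Kn$ over $m+1$ letters. There are at most $K^2n/g$ sets, so their symbols can be chosen in at most $2^n$ ways. Hence there are at most $\bigl(2(K+1)(m+1)^{2K}\bigr)^n$ systems.

Fix one system, and suppose for the moment that all indices $k,k'$ for $E_j$ are independent and uniform. Then the edges of $E_j$ are satisfied independently. Within one block, label each $u\in U$ by choosing a random index $k$ and then a random symbol from the list of $(v,\mathbf u,k)$; use any symbol if the list is empty. Define a second labeling independently on the side of $v'$. These labelings satisfy each constraint with probability at least $K^{-2}$ times the probability that its edge is satisfied. The expected number of satisfied edges is therefore at most $K^2\zeta n$. By the Chernoff bound, this number exceeds $\gamma n$ with probability at most $(eK^2\zeta/\gamma)^{\gamma n}$.

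The true distribution arises by conditioning on the indices forming bijections. At most $n/D$ bijections are involved and $D!/D^D\ge e^{-D}$, so this event has probability at least $e^{-n}$. By (3), a union bound over all systems and all $j$ completes the proof. □

**Lemma 2.2** *If no $j$-system, for any $j$, satisfies more than $\gamma n$ edges, then $\hat F$ is $(K,\varepsilon)$-brittle.*

*Proof* Let $\Gamma$ have at most $K$ vertices over each vertex of $F$. As long as some nonempty set $S$ of fewer than $g$ remaining vertices has fewer than $\eta|S|$ edges to the other remaining vertices, delete these edges and set $S$ aside. This deletes at most $\eta Kn=\varepsilon n/2$ edges. By the girth bound, the components set aside project onto trees. It suffices to show that the remaining graph $\Gamma^*$ has at most $\varepsilon n/2$ edges, since we may then delete them all.

A *$j$-piece* is a component of $\Gamma^*$ after removal of the edges over $E_j$. We claim that a $j$-piece $S$ with fewer than $g$ vertices has at most $b$ vertices. Suppose that $q$ vertices of $\pi(S)$ meet $E_j$. At most $K^2q$ edges of $\Gamma^*$ leave $S$, so $|S|\le K^2q/\eta\le bq$. By the choice of types and the girth bound, the $q$ vertices have pairwise distance more than $4b$ in the connected graph $\pi(S)$. If $q\ge2$, the balls of radius $b$ around them are disjoint and have at least $b+1$ vertices each. This contradicts $|S|\le bq$, and the claim follows.

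The $j$-th coordinate of the label is constant on a $j$-piece. Thus the projections of the $j$-pieces with more than $b$ vertices define a $j$-system.

Now take a vertex $v$ of $\Gamma^*$. Its component has at least $g>Km^{2b+1}$ vertices. Hence there is a path from $v$ whose projection reaches distance $2b+1$ from $\pi(v)$, and we stop it when this first happens. The ball of radius $2b+1$ around $\pi(v)$ is a tree whose edges have distinct types. Let $xy$ be the middle edge of the tree path between the two ends of the projection, with $x$ nearer to $\pi(v)$. Let $j$ be its type.

The edges over $xy$ cut our path into subpaths that lie alternately over the side of $x$ and the side of $y$. Each subpath lies in a $j$-piece. If the symbols of these pieces are $s_0,s_1,\dots,s_{2r+1}$, then

$$p_x(s_0)=p_y(s_1)=p_x(s_2)=\dots=p_y(s_{2r+1}).$$

The first and the last subpath have more than $b$ vertices each. Therefore $s_0$ is in the list of $x$ and $s_{2r+1}$ is in the list of $y$, so $xy$ is satisfied.

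Thus every vertex of $\Gamma^*$ projects to a vertex at distance $b$ from an end of one of at most $T\gamma n$ satisfied edges. It follows that $\Gamma^*$ has at most $2Km^bT\gamma n$ vertices. Each has degree at most $mK$, so there are at most $\varepsilon n/2$ edges. □

Since $T$, $\Sigma$ and $F_1$ are fixed, the construction takes polynomial time. We have proved the following.

**Theorem 2.3** *For all $m\ge3$, $K\ge1$ and $0<\varepsilon<1$ there is a number $g$ with the following property. For every fixed graph $F_1$ of maximum degree at most $m$ and girth at least $g$, a randomized polynomial time reduction maps each 3SAT formula to a lift $F$ of $F_1$ and a label graph $\hat F$ over $F$. If the formula is satisfiable, then $\hat F$ has a section. Otherwise $\hat F$ is $(K,\varepsilon)$-brittle with probability at least $9/10$.*

## 3 Inapproximability of Δ-DECOM

We construct instances whose cheap solutions correspond to flows with many independent cycles. A section provides these cycles. A brittle label graph does not, and each missing cycle turns out to cost two units.

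### 3.1 The instance

Fix $m\ge3$ and a small $\varepsilon>0$, and put $L=\lceil1/\varepsilon\rceil$ and $K=2^L$. In this section the constants in $O(\cdot)$ depend on $m$ only. With $d_i=\min\{i,m+1-i\}$, define

$$\ell_1=\ell_m=2m-3,\qquad \ell_i=2m+3-4d_i\quad(1<i<m),\qquad t_m=m+1+\sum_{i=1}^m\ell_i .$$

All $\ell_i$ are positive. Summation gives $t_m=m^2+2m-4$ for odd $m$, and $t_m=m^2+2m-3$ for even $m$.

The multigraph $F_0$ has vertices $(X,h)$ and $(Y,h)$ for $h=1,\dots,L$. We call $X$ or $Y$ the *side* and $h$ the *level* of the vertex. For $i=1,\dots,m$, an edge with *port* $i$ joins $(X,h)$ to $(Y,h+(-1)^i(\ell_i+1))$ whenever both vertices exist. Let $F_1$ be a lift of $F_0$ of girth at least $\max\{g,L\}$, and obtain $F$ and $\hat F$ from Theorem 2.3. Sides, levels and ports carry over to $F$. Only $O(\varepsilon n)$ of its $n$ vertices miss a port.

The graph $B(F)$ has a *gadget* for every vertex $x$ of $F$, namely a path $x_0,x_1,\dots,x_{m+1}$ with edges of length 1. For every edge $xy$ with port $i$, it has a *link* $x_iy_i$ of length $\ell_i$. On side $X$, the vertex $x_i$ is a *peak* for even $i$ and a *valley* for odd $i$. On side $Y$ the roles are exchanged.

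The vertices $x_0$ and $x_{m+1}$ are *terminals*, and the others are *inner* vertices. A terminal is a *source* if it is a peak, and a *sink* otherwise.

```
           |5        |5
x0         x2        x4         x6
   \      /  \      /  \      /
      x1        x3        x5
      |7        |1        |7
```
**Fig. 1** A gadget on side $X$ for $m=5$, with the lengths of its links

In a gadget of level $h$, valleys have *height* $\psi=h$ and peaks have height $\psi=h+1$. The length of every edge then equals the height difference of its ends. Every link descends from a valley of one gadget to a peak of another.

The same recipe defines $B(F')$ for any graph $F'$ with a homomorphism to $F$. Let $H$ arise from $B(\hat F)$ by identifying all copies of each terminal of $B(F)$. We put the following elements on the vertices of $H$.

- Every inner peak holds two red elements and one green element.
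- Every source holds one red element. Every sink holds one red and one green element.
- Whenever $x$ misses port $i$, the terminal $x_0$ holds one *extra* green element if $x_i$ is a valley, and two *extra* red elements if $x_i$ is a peak.

Distances are shortest path lengths in $H$, truncated at $(m+2)^2n$. They satisfy the triangle inequality.

The *drop* of a triple is the sum of the heights of its red elements minus twice the height of its green element. The total drop $\Psi$ is the same for all solutions.

**Lemma 3.1** *The elements form an instance of Δ-DECOM with $\Psi\ge t_mn-O(\varepsilon n)$. If $\hat F$ has a section, then some solution $Z$ has $a(Z)\le(m+1)n$ and $t(Z)\le t_mn+O(\varepsilon n)$.*

*Proof* Take any map $\sigma:V(F)\to\Lambda$. It selects one copy of every gadget. At each inner peak of an unselected copy, the three elements form a triple of cost and drop zero.

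In a selected copy, every peak hands one red element to each adjacent valley of the gadget. A sink combines this element with its own two elements. An inner valley combines the two red elements it receives with the green element at the other end of its link, or with its extra green element if the link is missing. Finally, the green element of an inner peak without a link joins the two extra red elements of that port. Every element is used exactly once.

Apart from an error $O(1)$ per missing port, the drops add up to one unit per gadget edge of $B(F)$ plus twice the total length of its links. This sum is $t_mn-O(\varepsilon n)$. If $\sigma$ is a section, then the selected copies are joined by all these links in $H$, and the same count bounds $t(Z)$. The red-red distances add up to at most one unit per gadget edge. □

### 3.2 An inequality for flows

In the rest of this section parallel edges are allowed. The *cycle rank* $\rho$ of a graph is its number of edges, minus its number of vertices, plus its number of components. An *immersion* is a graph homomorphism that is injective on the edges at each vertex.

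Let $B'$ be a finite graph immersed in $B(F)$. It inherits lengths and heights, and its degrees are at most 3. A *flow* assigns an integer $f(e)$ to each edge, measured in the downhill direction. The *supply* of a vertex is its outflow minus its inflow. Writing $\ell(e)$ for the length of $e$, put

$$\operatorname{cost}(f)=\sum_e 2\lceil |f(e)|/2\rceil\,\ell(e),\qquad \operatorname{ex}(f)=\operatorname{cost}(f)-\sum_e f(e)\ell(e).$$

The cost is subadditive in $f$, and $\sum_e f(e)\ell(e)=\sum_v\psi(v)\operatorname{supply}(v)$. The contribution of an edge $e$ to the *excess* $\operatorname{ex}(f)$ is non-negative. It is at least $\ell(e)$ if $f(e)$ is odd, and at least $3\ell(e)$ if $f(e)$ is odd and negative.

A vertex is *proper* if it lies over a source and has supply $1$, or lies over a sink and has supply $-1$. It then has exactly one edge, and this edge carries flow 1. All other vertices of nonzero supply are *exceptional*.

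**Lemma 3.2** *A flow on $B'$ with $\tau$ proper and $k$ exceptional vertices satisfies*

$$\operatorname{ex}(f)+2\rho(B')\ge(m-\tfrac12)\tau-(3m+3)k .$$

*Proof* Delete all edges of flow zero and then all isolated vertices; this does not increase $\rho$. Suppose that $\kappa$ components remain, with $n_i$ vertices of degree $i$. Every leaf has nonzero supply, so counting degrees gives

$$n_3+2\kappa=n_1+2\rho\le\tau+k+2\rho.\tag{4}$$

A vertex of supply zero meets either zero or two edges of odd flow. Starting from a proper vertex, follow such edges until another vertex of nonzero supply is reached. At most $3k$ of these walks end at exceptional vertices. Hence there are at least $(\tau-3k)/2$ vertex-disjoint paths of odd edges that join two proper vertices and have supply zero in their interior.

For such a path $P$, let $w(P)$ be the excess of its edges, plus its number of vertices of degree 3, plus a further 2 if $P$ is a whole component. We claim that

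$$w(P)\ge2m+1.\tag{5}$$

Summing (5) over the paths and applying (4) then proves the lemma.

A *turn* of $P$ is a vertex at which two gadget edges of $P$ meet. These edges both descend from the turn or both descend to it. If the turn has degree 2, one of them therefore carries negative flow. That edge contributes at least two units of excess beyond its length, and we give one unit to each of its ends. Consequently $w(P)$ is at least the length of $P$ plus its number of turns.

The image of $P$ in $B(F)$ never reverses along an edge. Its links cut it into stretches inside gadgets, and a stretch with $r$ edges contributes $2r-1$ to length plus turns. There are four cases.

- *$P$ has no link.* Then it traverses a whole gadget, and $w(P)\ge2m+1$.
- *$P$ has at least two links.* If the first link has port $i$, then it contributes, together with the first stretch, at least $2d_i-1+\ell_i\ge m+1$. The same holds at the other end.
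- *$P$ has one link, with port $1<i<m$.* Then $w(P)\ge2(2d_i-1)+\ell_i=2m+1$.
- *$P$ has one link, with port $1$ or $m$.* If one of the stretches has at least two edges, then $w(P)\ge3+(2m-3)+1$. Otherwise $P$ descends from a source to a sink along three edges of total length $2m-1$, and its first and last edges carry flow 1. If the link also carries flow 1, then $P$ is a component. If it does not, then both ends of the link have degree 3. Either way $w(P)\ge2m+1$.

This proves (5). □

### 3.3 The approximation ratio and the match-and-assign bound

**Lemma 3.3** *If $\hat F$ is $(K,\varepsilon)$-brittle, then every solution $Z$ has $c(Z)\ge(t_m+2m-1)n-O(\varepsilon n)$.*

*Proof* We may assume $c(Z)<(m+2)^2n$, so no distance used by $Z$ is truncated. For each of the three pairs in each triple, fix a shortest path in $H$. These paths have $O(n)$ edges in total. In four steps, we turn $Z$ into a flow to which Lemma 3.2 applies.

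*Step 1: a graph of small cycle rank.* Let $\Gamma$ consist of the edges of $\hat F$ whose links lie on the fixed paths, together with their ends. Let $\nu(x)$ be its number of vertices over $x$. We have

$$\sum_{i=1}^L2^i\,\bigl|\{x:\nu(x)>2^i\}\bigr|\le2\sum_x\nu(x)=O(n).$$

Hence there is a number $K'$ with $2\le K'\le K$ such that only $O(\varepsilon n/K')$ vertices $x$ have $\nu(x)>K'$. Call these vertices *heavy*.

Apply brittleness to the part of $\Gamma$ over the vertices that are not heavy. Within each resulting component, identify vertices with the same projection. Also identify all vertices of $\Gamma$ over each heavy vertex. Keep all edges of $\Gamma$, including those deleted by brittleness, but merge parallel ones. Add the vertices of $\hat F$ outside $\Gamma$ as isolated vertices.

The resulting graph $F'$ consists of a forest, at most $\varepsilon n$ further edges, and at most $mK'$ edges for each heavy vertex. Thus $\rho(B(F'))=\rho(F')=O(\varepsilon n)$.

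Every inner vertex of $H$, and every edge on a fixed path, has an image in $B(F')$. Consecutive edges of a path have consecutive images, except possibly when they meet at a terminal. We call a passage of a fixed path through a terminal in its interior a *switch*.

*Step 2: short triples.* A triple is *long* if its cost is at least $L$, and *short* otherwise. There are $O(\varepsilon n)$ long triples. Let $c'$ be the total cost of the short triples, and $S$ the total number of switches on their paths.

By the girth bound, the three paths of a short triple project onto a tree in $B(F)$. The *tripod* of the triple is the smallest subtree containing the projections of its three elements. Twice the length of the tripod equals the sum of the three tree distances. Terminals are leaves of $B(F)$, so each switch projects to a detour of length 2. Therefore twice the total length of all tripods is at most $c'-2S$.

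*Step 3: folding.* We now place the elements of each short triple. If all three lie at terminals, add a disjoint copy of the tripod to $B(F')$ and place them there. Otherwise choose an element at an inner vertex, and copy the two fixed paths that start from it into $B(F')$. At each switch, identify the two terminal copies involved. Place the elements at the ends of the two resulting walks. Note that an element at an inner vertex is always placed at the image of that vertex. The identifications increase the cycle rank by at most $S$ in total.

A *fold* identifies two edges that share an end and have the same image in $B(F)$, together with their other ends. It does not increase the cycle rank. Fold as long as possible, and call the result $B'$. This graph is immersed in $B(F)$.

An immersion of a connected graph into a tree is injective. Hence the three placed elements of each short triple are joined in $B'$ by a copy of its tripod. Send one unit of flow along this copy from each red element to the green element. Every edge of the tripod then carries one or two units, so this flow costs twice the length of the tripod. By subadditivity, the sum $f$ of all these flows satisfies

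$$\operatorname{cost}(f)+2\rho(B')\le c'+O(\varepsilon n).\tag{6}$$

The supply of a vertex is the number of red elements placed there, minus twice the number of green elements placed there.

*Step 4: the supplies.* A vertex of $H$ is *spoiled* if it holds an extra element or an element of a long triple. The spoiled vertices hold $O(\varepsilon n)$ elements altogether.

Suppose that the two elements of an unspoiled sink are placed at different vertices. These vertices are leaves, and their edges carry the flows $-1$ and $2$. Identify the two leaves and fold again as long as possible, adding the flows on identified edges. The cycle rank grows by at most 1. The two edges, of total cost 4, become one edge of cost 2, and further folds do not increase the cost. Thus the left side of (6) does not increase. Repeat this until no such sink remains.

Now every unspoiled terminal gives a proper vertex. The three elements of an unspoiled inner peak are placed together and contribute supply zero. So there are at least $2n-O(\varepsilon n)$ proper vertices and $O(\varepsilon n)$ exceptional ones. Let $\Psi'$ be the total drop of the short triples. Then $\operatorname{cost}(f)=\Psi'+\operatorname{ex}(f)$, and (6) together with Lemma 3.2 gives

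$$c'\ge\Psi'+(2m-1)n-O(\varepsilon n).$$

The cost of a long triple is at least its drop. Hence $c(Z)\ge\Psi+(2m-1)n-O(\varepsilon n)$, and Lemma 3.1 completes the proof. □

Suppose that an $(\alpha,\beta)$-algorithm exists, where $\alpha,\beta\ge0$ and

$$\alpha(m+1)+\beta\,t_m<t_m+2m-1.\tag{7}$$

Choose $\varepsilon$ small compared with the slack in (7). For a satisfiable formula, Lemma 3.1 shows that the algorithm finds a solution cheaper than the bound in Lemma 3.3. For an unsatisfiable formula, with probability at least 9/10 no such solution exists. This places 3SAT in BPP.

For $m=5$, condition (7) reads $6\alpha+31\beta<40$, which holds whenever $\alpha=\beta<40/37$.

Next let $\alpha=2-\delta$ and $\beta=1+\delta^2/13$, with $0<\delta\le1$. Choose $m+1=\lceil6/\delta\rceil$, so that $z=\delta(m+1)$ lies in $[6,7]$. Since $t_m\le(m+1)^2$, the left side of (7) minus the right side is at most $3-z+z^2/13$. This convex function equals $-3/13$ at both $z=6$ and $z=7$, so (7) holds again. We arrive at two theorems.

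**Theorem 3.4** *Unless NP ⊆ BPP, Δ-DECOM has no polynomial time approximation algorithm with a constant ratio below $40/37$.*

**Theorem 3.5** *Let $0<\delta\le1$. Unless NP ⊆ BPP, Δ-DECOM has no $(2-\delta,\,1+\delta^2/13)$-algorithm.*

## 4 Optimality of the transportation bound

We now turn to inequality (1). Fix $0<\varepsilon\le1/2$, and again put $L=\lceil1/\varepsilon\rceil$ and $K=2^L$. This time $F_0$ has vertices $1,\dots,L$, with two parallel edges from each vertex to the next. Apply Theorem 2.3 with $m=4$ to a lift of $F_0$ of girth at least $g$. The graph $F$ has $L$ layers of $n/L$ vertices.

Every vertex of $F$ has two *entrances* and two *exits*. These are its edges from the previous layer and to the next layer. The entrances in layer 1 and the exits in layer $L$ are purely formal.

The instance has the following elements.

- For every vertex $v$ of $\hat F$ there is a green element, also called $v$. It has two red *residents*, one for each exit of $\pi(v)$.
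- Every vertex of $F$ in layer 1 has two extra red elements, one for each entrance.
- Every vertex of $F$ in layer $L$ has one extra green element.

A resident of $v$ is *near* $v$. If its exit is an edge leading to $y$, it is also near every neighbor of $v$ over $y$. If its exit is formal, it is also near the extra green element of $\pi(v)$. An extra red element of $x$ is near all vertices of $\hat F$ over $x$. Two residents are *partners* if their exits are two different edges leading to the same vertex of $F$.

Let $N$ be the number of green elements, and put $\theta=1/(N+1)$. Near elements are at distance 1, partners are at distance $2-\theta$, and all other pairs are at distance 2. These values lie in $[1,2]$, so the triangle inequality holds.

A solution $Z$ is *tight* if every red element is near the green element of its triple. Let $s(Z)$ count the triples whose red elements are partners. A tight solution has

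$$t(Z)=2N,\qquad a(Z)=2N-\theta\,s(Z).\tag{8}$$

Every other solution costs at least $4N+1-\theta N>4N$.

Suppose that $\hat F$ has a section. Send the extra red elements to the selected vertices in layer 1. Send each resident of a selected vertex through its exit, to the next selected vertex or to the extra green element. Leave all other residents at home. This solution is tight, and it has $s(Z)=n-n/L\ge n/2$.

**Lemma 4.1** *If $\hat F$ is $(K,\varepsilon)$-brittle, then every tight solution $Z$ has $s(Z)\le3\varepsilon n$.*

*Proof* Call a red element a *traveler* unless it is a resident in the triple of its own green element. At every vertex of $\hat F$, as many travelers arrive as leave. By induction, at most $2^i$ travelers arrive over any one vertex of layer $i$.

Let $\Gamma$ consist of the vertices of $\hat F$ at which travelers arrive, and of the edges that they use. Each edge is used by one traveler only, and $\Gamma$ has at most $K$ vertices over each vertex of $F$. Delete at most $\varepsilon n$ edges so that every component projects onto a tree.

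Consider a component $Q$ and a vertex $x$ of the tree $\pi(Q)$. For an entrance or exit $e$ of $x$, let $f(x,e)$ count the travelers who use $e$ to arrive at or leave a vertex of $Q$ over $x$. Travelers on deleted edges are included. Let $s(x)$ count the partner triples whose green element is a vertex of $Q$ over $x$.

Two partners can only meet over the vertex to which their exits lead. They arrive through its two entrances, and they force the two residents to leave through its two exits. Thus $f(x,e)\ge s(x)$ for all four choices of $e$. Moreover, the values at the two entrances have the same sum as the values at the two exits. Hence, for each $e$,

$$\sum_{e'\ne e}f(x,e')-f(x,e)\ \ge\ 2s(x).\tag{9}$$

Root the tree $\pi(Q)$. At every vertex other than the root, use (9) with $e$ the edge to the parent. At the root, use $\sum_ef(x,e)\ge2s(x)$. Add these inequalities over all vertices and all components.

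A traveler on an undeleted edge is counted once positively, at the parent, and once negatively, at the child. A traveler on a deleted edge contributes at most 2. Each of the $4n/L$ travelers at a formal entrance or exit contributes 1. Therefore $2s(Z)\le2\varepsilon n+4n/L\le6\varepsilon n$. □

If there is a section, then (8) shows that a $(\delta,2-\delta)$-algorithm finds a solution of cost at most $4N-\delta\theta n/2$. If $\hat F$ is brittle, then every solution costs at least $4N-3\varepsilon\theta n$. For $\varepsilon<\delta/6$ the algorithm distinguishes the two cases, which proves our last theorem.

**Theorem 4.2** *Let $0<\delta\le1$. Unless NP ⊆ BPP, Δ-DECOM has no $(\delta,\,2-\delta)$-algorithm, even if all distances between distinct elements lie in $[1,2]$.*

## 5 Conclusion

The ratio 4/3 is a weighted average of the guarantees $(0,2)$ and $(2,1)$. Assuming NP ⊄ BPP, the error term of neither guarantee can be reduced by a constant factor, and no algorithm reaches a ratio below 40/37. This does not show that 4/3 is optimal, since an algorithm may do better on instances where the two error terms are comparable. Our results leave the following tasks:

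- determining the exact approximation threshold of Δ-DECOM,
- deciding whether the quadratic dependence on $\delta$ in Theorem 3.5 has the right order, and
- replacing the random lift in Sect. 2 by an explicit one, which would give our bounds for deterministic algorithms under the assumption P ≠ NP.
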